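# A Short Proof of the Convergence Theorems for a Generalized Cross Entropy Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—The cross entropy algorithm for discrete optimization draws solutions from a density and then moves this density towards the best of them, with a step size called the smoothing parameter. Wu and Kolonko studied a version with feasibility constraints, a fixed sample size and a strictly positive starting density. They proved that the samples almost surely freeze at one solution if the smoothing parameters are bounded away from zero. For the case without constraints, they also constructed smoothing sequences under which the density converges and an optimal solution is nevertheless found with probability one.**

**We obtain both theorems, in the same model, from one short argument. It follows the cross entropy between a point mass and the current density, and it uses elementary inequalities, a telescoping sum and Lévy's zero-one law. The argument also extends the second theorem to arbitrary feasibility constraints and shows that, for the sequences in that theorem, the limit is non-optimal with positive probability.**

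***Index Terms*—Cross entropy optimization, ant colony optimization, discrete optimization, genetic drift, zero-one law.**

## I. Introduction

The cross entropy (CE) method [1] searches a finite set of strings for one of minimal cost. It maintains a density $\Pi_t$, consisting of one distribution of symbols for each position, and alternates between two steps.

*Sampling:* $N$ strings are generated from $\Pi_t$.

*Adaptation:* The symbol frequencies of the cheapest strings are mixed into $\Pi_t$ with weight $\varrho_{t+1}\in(0,1)$, the smoothing parameter.

For unconstrained binary strings and a constant smoothing parameter, Costa, Jones and Kroese [2] showed that $\Pi_t$ tends to a point mass. It remained open whether such convergence can be combined with finding an optimum almost surely.

Wu and Kolonko [3] admitted arbitrary finite alphabets and feasibility constraints, and proved two central results. If $\varrho_t$ stays away from zero, then from some random time on only one solution is sampled [3, Theorem 5]. Without constraints, suitable sequences of rare large steps and many small steps give both a convergent density and almost sure reachability of an optimum [3, Theorem 6]. The latter answers the question from [2]. The proofs count sign changes in the increments of the empirical frequencies. This is done once inside an induction over the positions, and again, with error terms, for the second theorem.

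We give a common and much shorter proof of all parts of both theorems, under the standing assumptions of [3]. Fix a solution $s$ and consider the cross entropy $H_t(s)$ between the point mass at $s$ and $\Pi_t$. The probability that a whole sample consists of copies of $s$ is at least $e^{-\gamma H_t(s)}$, for a constant $\gamma$. Each such sample shrinks $H_t(s)$ by the factor $1-\varrho_{t+1}$ or better. If $\varrho_t\ge\varrho>0$, the exponents along an unending run of such samples are therefore summable, and a summable sequence of additional small steps does not spoil this. At each large step the algorithm thus has a chance, bounded away from zero, of being trapped for good. Hence it is trapped almost surely.

The reachability criteria of [3, Theorem 1] follow from the same estimates and are included. The runtime bound for the LeadingOne example [3, Theorem 2] is a separate matter and is not treated. No result of [2] or [3] is used in our proofs.

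Section II describes the model and Section III states the results. Section IV compares the argument with earlier ones and identifies the ideas taken from them. The proofs are in Section V, and Section VI concludes.

## II. The Mathematical Model

The model is that of [3].

### A. Problem Encoding

Let $\mathcal A$ be a finite alphabet and $L\ge1$. Let $R_0$ contain only the empty string. For $0\le i<L$ and $y\in R_i$, a probability distribution $C_i(y,\cdot)$ on $\mathcal A$ is given, which weights the possible continuations of $y$. The feasible strings of length $i+1$ form the set
$$R_{i+1}:=\{(y,a)\mid y\in R_i,\ C_i(y,a)>0\}.$$
The set of solutions is $S:=R_L$, and $S^*$ is the set of minimizers of a cost function $f:S\to\mathbb R$. In the *unrestricted case*, every $C_i(y,\cdot)$ is uniform on $\mathcal A$.

### B. The Generalized CE Algorithm

Fix integers $1\le N_b\le N$, a deterministic sequence $(\varrho_t)_{t\ge1}$ in $(0,1)$, and starting distributions $\Pi_0(\cdot\,;i)$ on $\mathcal A$ for $i=1,\dots,L$. Iteration $t=0,1,\dots$ has three steps.

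*Sampling:* A solution is built from left to right. The symbol $a$ is appended to $y\in R_{i-1}$ with probability
$$Q_t(a;i,y):=\frac{\Pi_t(a;i)\,C_{i-1}(y,a)}{\sum_{a'\in\mathcal A}\Pi_t(a';i)\,C_{i-1}(y,a')}. \tag{II.1}$$
This defines the probability distribution
$$Q_t(s):=\prod_{i=1}^L Q_t\big(s_i;i,(s_1,\dots,s_{i-1})\big)$$
on $S$. The sample $X_t$ consists of $N$ independent draws from $Q_t$.

*Evaluation:* Let $w_t(a;i)$ be the relative frequency of $a$ at position $i$ among the $N_b$ cheapest members of $X_t$. Ties may be broken by any rule.

*Update:* For all $a$ and $i$, put
$$\Pi_{t+1}(a;i):=(1-\varrho_{t+1})\,\Pi_t(a;i)+\varrho_{t+1}\,w_t(a;i). \tag{II.2}$$

### C. The Solution Process

Let $\mathcal F_t$ be the $\sigma$-field generated by iterations $0,\dots,t-1$, so that $\Pi_t$ and $Q_t$ are $\mathcal F_t$-measurable. We write $X_t\equiv s$ if all $N$ members of $X_t$ equal $s$. Clearly,
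$$X_t\equiv s\quad\Longrightarrow\quad w_t(s_i;i)=1\ \text{ for } i=1,\dots,L. \tag{II.3}$$
Let $\tau\le\infty$ be the first $t$ for which $X_t$ contains an element of $S^*$, and put
$$r_0:=1,\qquad r_t:=\prod_{m=1}^t(1-\varrho_m).$$

### D. General Assumptions

As in [3], we assume that $S^*\ne S$, that $|R_1|\ge2$ (a first symbol common to all solutions can be deleted), and that
$$\mu:=\min_{a,i}\Pi_0(a;i)>0.$$
Then (II.2) gives
$$\Pi_t(a;i)\ge\mu r_t>0\qquad\text{for all } t,a,i. \tag{II.4}$$
We denote the smallest positive value of the weights $C_i(y,a)$ by $\lambda\in(0,1]$ and set $\gamma:=N/\lambda$.

## III. Main Results

All statements refer to the model and assumptions of Section II, with arbitrary feasibility weights. Theorems 1, 5 and 6 carry the same numbers as their counterparts in [3].

### A. Reachability of Optimal Solutions

**Theorem 1.**

**a)** If $\sum_t r_t^L=\infty$, then $\mathbf P(\tau<\infty)=1$.

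**b)** If $\mathbf P(\tau<\infty)=1$, then $\sum_t r_t=\infty$.

**c)** For a constant smoothing parameter $\varrho$ we have $\mathbf P(\tau<\infty)<1$. This probability tends to $1$ as $N\to\infty$, and also as $\varrho\to0$.

### B. Convergence of Density and Samples

**Definition 2.** The *density converges* if, almost surely, $\Pi_t(a;i)$ tends to a limit in $\{0,1\}$ for all $a$ and $i$.

**Definition 3.** The *samples converge* if, almost surely, there is an $s\in S$ with $X_t\equiv s$ for all sufficiently large $t$.

The next statement is the common core of Theorems 5 and 6. The set $E$ in it consists of the iterations that end with a large step.

**Theorem 4.** Suppose that there are $\varrho>0$ and an infinite set $E\subseteq\{0,1,\dots\}$ such that
$$\varrho_{t+1}\ge\varrho\ \text{ for } t\in E,\qquad \sum_{t\notin E}\varrho_{t+1}<\infty. \tag{III.1}$$
For $s\in S$, let $A_s$ be the event that $X_t\equiv s$ for all sufficiently large $t\in E$ and that $\lim_{t\to\infty}\Pi_t(s_i;i)=1$ for every $i$. Then
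$$\mathbf P\Big(\bigcup_{s\in S}A_s\Big)=1,\qquad\text{and}\qquad \mathbf P(A_s)>0\ \text{ for every } s\in S.$$

Taking all iterations for $E$ gives the first part of the following theorem.

**Theorem 5.**

**a)** If $\inf_t\varrho_t>0$, the samples converge.

**b)** If the samples converge, then $\mathbf P(\tau<\infty)<1$.

**c)** If the samples converge, so does the density.

**d)** A convergent density requires $\sum_t\varrho_t=\infty$.

In [3], part b) is stated under the additional hypothesis $|S^*|=1$.

### C. Compatibility of Reachability and a Convergent Density

**Theorem 6.** Let $\varrho\in(0,1)$, let $c_0=1$, and let $c_k\in\mathbb N$ and $x_k\in(0,1)$, $k\ge1$, satisfy
$$\sum_{k\ge1}c_k(1-\varrho)^{kL}=\infty,\qquad \sum_{k\ge1}x_k<\infty .$$
With $e_k:=c_0+\dots+c_{k-1}$ for $k\ge1$, define
$$\varrho_t:=\begin{cases}\varrho, & t=e_k,\\ 1-(1-x_k)^{1/(c_k-1)}, & e_k<t<e_{k+1}.\end{cases}$$
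Then the density converges, and almost surely every solution is sampled infinitely often. In particular, $\mathbf P(\tau<\infty)=1$ and the samples do not converge. Moreover, for each $s\in S$, the limiting density is the point mass at $s$ with positive probability.

These are the sequences constructed in [3], where only the unrestricted case is treated. An example is $c_k=\lceil(1-\varrho)^{-kL}\rceil$ with $x_k=2^{-k}$. It is left open in [3] whether the limiting density is concentrated on optimal solutions. The last assertion shows that, for these sequences, this fails with positive probability.

## IV. Extensions and Comparison to Earlier Proofs

We use only two properties of the evaluation step: each $w_t(\cdot\,;i)$ is a probability distribution, and (II.3) holds. The theorems therefore also cover the more general evaluation rules of [3, Section IV]. These include the cost-weighted frequencies of ant algorithms that update from the current sample. Best-so-far updates can violate (II.3) and are not covered.

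The sign change argument goes back to [2] and was carried over to online CE variants in [4]. To apply it under constraints, [3] introduces a substitute for $Q_t$, two comparison functions, and a recursion with random smoothing parameters that is valid once a prefix has frozen (Lemmas 8, 9 and 11 there). For each position in turn, it is then shown that the frequencies become monotone, that their limits are $0$ or $1$, that the sampling probabilities converge, and that the position freezes (Lemma 12). A perturbed version of this argument yields Theorem 6 (Lemma 13). Here all of this is replaced by Lemma 7 and Section V-C, which treat whole solutions and both kinds of smoothing sequence at once. Our comparison is with [3]. We have not consulted Wu's thesis [5] on the same subject.

Several ingredients have precedents. Bounding the probability that a run of identical outcomes never ends is already part of [2] and [3]. Lemma 8 a) is their reachability estimate, and Lemma 8 b) is a variant of [3, Lemma 10 b)]. For the two-armed bandit algorithm, Lamberton, Pagès and Tarrès bound a trapping probability from below by a power of the initial probability [6, Corollary 1(a)]. Our bounds have the same form. Passing from a uniformly positive conditional probability to probability one by Lévy's law is a standard device.

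The unrestricted case with $L=N=1$ and two symbols is a time-dependent Pólya urn. For this urn, Sidorova [7] gives short proofs that freezing is possible exactly when $\sum_t r_t<\infty$, and certain when $\inf_t\varrho_t>0$. The second proof relies on Pemantle's theorem [8] about the limit of the martingale $\Pi_t$. With selection or constraints, $\Pi_t$ is in general not a martingale.

## V. Proofs of the Theorems

We use two textbook facts. First, for numbers $u_t\in(0,1)$,
$$\sum_t u_t<\infty\iff\prod_t(1-u_t)>0. \tag{V.1}$$
Second, *Lévy's zero-one law* [9, Section 14.2] states that $\mathbf P[A\mid\mathcal F_t]\to\mathbf 1_A$ almost surely for every event $A\in\sigma(\bigcup_t\mathcal F_t)$.

### A. Some Auxiliary Results

For $s\in S$, the cross entropy between the point mass at $s$ and the density is
$$H_t(s):=-\sum_{i=1}^L\ln\Pi_t(s_i;i)\in[0,\infty).$$

**Lemma 7.** For all $s\in S$ and $t\ge0$, the following hold.

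**a)** $\mathbf P[X_t\equiv s\mid\mathcal F_t]=Q_t(s)^N\ge e^{-\gamma H_t(s)}$.

**b)** If $X_t\equiv s$, then $H_{t+1}(s)\le-L\ln\varrho_{t+1}$ and $H_{t+1}(s)\le(1-\varrho_{t+1})H_t(s)$.

**c)** For any sample, $H_{t+1}(s)\le H_t(s)-L\ln(1-\varrho_{t+1})$.

*Proof:* Fix a position $i$, and write $x:=\Pi_t(s_i;i)$ and $y:=(s_1,\dots,s_{i-1})$.

**a)** In (II.1), the feasibility weight of $s_i$ is at least $\lambda$, and all other weights are at most $1$. Together with Bernoulli's inequality, this gives
$$\frac1{Q_t(s_i;i,y)}\le1+\frac1\lambda\cdot\frac{1-x}{x}\le\Big(1+\frac{1-x}{x}\Big)^{1/\lambda}=x^{-1/\lambda}.$$
Multiplying over $i$ yields $Q_t(s)\ge e^{-H_t(s)/\lambda}$.

**b)** By (II.2) and (II.3), $\Pi_{t+1}(s_i;i)=(1-\varrho_{t+1})x+\varrho_{t+1}$. This is at least $\varrho_{t+1}$. By the weighted inequality of arithmetic and geometric means, it is also at least $x^{1-\varrho_{t+1}}$. Take logarithms and sum over $i$.

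**c)** Do the same with $\Pi_{t+1}(s_i;i)\ge(1-\varrho_{t+1})x$. ∎

Lemma 7 is the only lemma needed for Theorem 4. The remaining assertions use the following two bounds.

**Lemma 8.**

**a)** Let $1\le j\le L$, $y\in R_j$ and $T\ge0$. The probability that no solution sampled in the iterations $t\ge T$ begins with $y$ is at most
$$\exp\Big(-N(\lambda\mu)^j\sum_{t\ge T}r_t^j\Big).$$
Hence, if $\sum_t r_t^j=\infty$, then almost surely every $y\in R_j$ occurs as a prefix in infinitely many iterations.

**b)** For every $s\in S$,
$$\mathbf P(X_t\equiv s\text{ for all }t\ge0)\ge\exp\Big(-\gamma H_0(s)\sum_{t\ge0}r_t\Big).$$

*Proof:* **a)** The denominator in (II.1) is at most $1$. By (II.4), each feasible symbol is therefore chosen with probability at least $\lambda\mu r_t$. Given $\mathcal F_t$, the probability that no member of $X_t$ begins with $y$ is thus at most
$$\big(1-(\lambda\mu r_t)^j\big)^N\le\exp\big(-N(\lambda\mu r_t)^j\big).$$
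Successive conditioning multiplies these bounds over $t\ge T$. The last claim follows by a union over $y$ and $T$.

**b)** If $X_m\equiv s$ for all $m<t$, then $H_t(s)\le r_tH_0(s)$ by Lemma 7 b). Apply Lemma 7 a) and condition successively. ∎

### B. Proof of Theorem 1

Part a) is Lemma 8 a) with $j=L$ and $y\in S^*$. If $\sum_t r_t<\infty$, then Lemma 8 b) with $s\notin S^*$ gives $\mathbf P(\tau=\infty)>0$, which proves b).

For c), we have $r_t=(1-\varrho)^t$. This sequence is summable, and $\sum_{t\ge0}r_t^L=1/(1-(1-\varrho)^L)\ge1/(L\varrho)$. By b) and Lemma 8 a),
$$0<\mathbf P(\tau=\infty)\le\exp\Big(-\frac{N(\lambda\mu)^L}{L\varrho}\Big).\qquad ∎$$

### C. Proof of Theorem 4

Put $\varepsilon_t:=-L\ln(1-\varrho_{t+1})$. By (III.1) and (V.1), the constant
$$B:=\frac1\varrho\Big(-L\ln\varrho+\sum_{t\notin E}\varepsilon_t\Big)$$
is finite. Fix $T\in E$ and define deterministic numbers $b_t>0$, $t>T$, by
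$$b_{T+1}:=-L\ln\varrho,\qquad b_{t+1}:=\begin{cases}b_t-\varrho b_t, & t\in E,\\ b_t+\varepsilon_t, & t\notin E.\end{cases}$$
The total decrease of a positive sequence is at most its initial value plus its total increase. Therefore
$$\sum_{t\in E,\ t>T}b_t\le B. \tag{V.2}$$
In particular, $b_t\to0$ along $E$. Since $b_t\le b_{t'}$ for the first $t'\in E$ with $t'\ge t$, the whole sequence tends to $0$.

For $s\in S$, let $G_s$ be the event that $X_t\equiv s$ for all $t\in E$ with $t\ge T$. Lemma 7 b) and c) show by induction that, for every $t>T$,
$$X_m\equiv s\ \text{ for all } m\in E\cap[T,t)\quad\Longrightarrow\quad H_t(s)\le b_t. \tag{V.3}$$
Thus $H_t(s)\to0$ on $G_s$, and so $G_s\subseteq A_s$. Conditioning successively on the times in $E$, and using Lemma 7 a), (V.3) and (V.2), we obtain
$$\mathbf P[A_s\mid\mathcal F_T]\ \ge\ \mathbf P[G_s\mid\mathcal F_T]\ \ge\ Q_T(s)^N\prod_{t\in E,\ t>T}e^{-\gamma b_t}\ \ge\ Q_T(s)^Ne^{-\gamma B}.$$
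As $Q_T(s)>0$, this shows that $\mathbf P(A_s)>0$.

Let $A:=\bigcup_sA_s$. Since $\max_sQ_T(s)\ge1/|S|$, we also have
$$\mathbf P[A\mid\mathcal F_T]\ge|S|^{-N}e^{-\gamma B}>0\qquad\text{almost surely.}$$
Neither $A$ nor this bound depends on $T$. Letting $T\to\infty$ in $E$, Lévy's zero-one law gives $\mathbf 1_A>0$ almost surely. Hence $\mathbf P(A)=1$. ∎

### D. Proof of Theorem 5

**a)** Apply Theorem 4 with $E=\{0,1,\dots\}$.

**b)** If $\sum_t r_t=\infty$, then Lemma 8 a) with $j=1$, together with $|R_1|\ge2$, shows that almost surely two different first symbols are sampled infinitely often. Convergent samples therefore force $\sum_t r_t<\infty$, and Theorem 1 b) applies.

**c)** By the proof of b), $r_t\to0$. On a path with $X_t\equiv s$ for all $t\ge T$, (II.2) and (II.3) give
$$1-\Pi_t(s_i;i)=\big(1-\Pi_T(s_i;i)\big)\frac{r_t}{r_T}\longrightarrow0$$
for every $i$. The probabilities of all other symbols then tend to $0$.

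**d)** As $|\mathcal A|\ge2$, a convergent density has, almost surely, an entry that tends to $0$. Then $r_t\to0$ by (II.4), and $\sum_t\varrho_t=\infty$ by (V.1). ∎

### E. Proof of Theorem 6

Let $E:=\{e_k-1\mid k\ge1\}$, an infinite set, and let $\chi:=\prod_k(1-x_k)$. We have $\chi>0$ by (V.1). The product of the factors $1-\varrho_t$ over a block $e_k<t<e_{k+1}$ is $1-x_k$, or $1$ if the block is empty. Thus
$$\prod_{t\notin E}(1-\varrho_{t+1})\ge\chi>0,$$
and (III.1) holds by (V.1). Theorem 4 now shows that the density converges, and that the point mass at each $s\in S$ is its limit with positive probability.

For each of the $c_k$ times $t$ with $e_k\le t<e_{k+1}$, we have $r_t\ge\chi(1-\varrho)^k$. Consequently,
$$\sum_t r_t^L\ge\chi^L\sum_{k\ge1}c_k(1-\varrho)^{kL}=\infty.$$
By Lemma 8 a) with $j=L$, almost surely every solution is sampled infinitely often. Hence $\tau<\infty$ almost surely and, since $|S|\ge2$, the samples do not converge. ∎

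## VI. Conclusion

The freezing of the samples for smoothing parameters bounded away from zero, and the convergence of the density for the sequences of Wu and Kolonko, have a common cause. A sample of identical solutions contracts the cross entropy to that solution, and the same cross entropy controls the probability of another such sample. Under (III.1), the samples taken at the large steps therefore freeze. The iterations between the large steps hardly move the density, but if there are enough of them, they still visit every solution.

The same argument shows that no sequence satisfying (III.1) makes the limit optimal with probability one. It does not decide for which problems other smoothing sequences can achieve this.
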